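# Near-Tight Prophet Inequalities for UAV Ride-Hitching in Steady and Periodic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that consumes energy $R\ge2$ times faster than it recharges can save time by riding on trucks. Li, Li, Duan and Lee posed the online problem for adversarial trucks on a line. We study independent random traffic with arbitrary origins and destinations in a fixed dimension $d$. We compare the expected arrival time with that of a clairvoyant UAV, allowing an additive constant. The battery is unbounded, trucks are slower than the UAV by a fixed factor, and trip lengths differ by at most a factor $K\ge12$. Each truck is announced $D$ time units before departure and must be answered within $H\le D$. One time unit recharges the energy needed to fly the longest allowed trip.

For steady Poisson traffic, the optimal competitive ratio is
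$$\min\{R,\ \max(R,1/D)^{d/(d+1)},\ 1+1/H\}$$
up to a factor $O(\log KR)$. For periodic traffic, including timetables with random cancellations, the optimal ratio exceeds $1$ by $\min\{R,\ 1/H+1/\sqrt H\}$, again up to logarithmic factors. The algorithm for periodic traffic needs only the period and one past sample of the traffic. Its analysis rests on a concentration inequality for shortest paths with independent edge lengths in $[0,1]$, valid on every finite graph.

**Keywords:** Ride-hitching · Online algorithm · Prophet inequality · Advance notice.

## 1 Introduction

A delivery UAV is fast in the air, but on a long trip it spends most of its time recharging. Public trucks can carry it while it charges. They follow their own plans, however, and the UAV learns of them only shortly before they leave. It may accept one ride and then find that a better connection starts somewhere else.

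Li et al. [1] introduced online ride-hitching to measure this loss and to ask how it depends on advance notice. Their trucks are adversarial, and both of their upper bounds estimate the online arrival time by that of a UAV that never hitches. This paper asks how much of the benefit of hitching an online UAV can secure when the traffic is random. We place no regularity assumption on where the demand lies. The answer depends separately on how early a truck announces itself and on how long it waits for a reply.

**Related works.** Two threads are relevant. *The first thread* concerns routing with the help of other vehicles. The closest work is [1], whose energy and ride model we use. Our results concern random traffic and do not improve its adversarial bounds. Choudhury et al. [2] plan drone deliveries over a transit network. Spiess and Florian [3] optimize the strategy of a passenger who boards the first vehicle from a chosen set of lines, and our first algorithm adapts their idea. Ma and Karaman [4] use last-passage percolation to study a vehicle with limited sensing range in a homogeneous random reward field.

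*The second thread* concerns optimization with random inputs. Prophet inequalities compare an online decision maker with a clairvoyant one [5]. Sample-based versions were introduced in [6], and [7] studies reward lookahead in Markov decision processes. The shortest-path concentration bounds of Kesten [8] and Talagrand [9] require control of the number of edges on an optimal path. That number can be very large here, since rides cost no energy. Aldous [10] gives a variance bound on arbitrary graphs with exponential edge lengths. Like him, we track the remaining distance from a growing set. We also use path skeletons, as in Alexander [11], and a decomposition by weight scales, as in [12, 13].

Our contributions, under the assumptions of Section 2, are as follows.

- We determine the optimal ratio up to logarithmic factors, for every notice and answer time, in both steady and periodic traffic (Theorem 1).
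- For steady traffic, ThresholdHitching answers every truck immediately, as [1] requires. When $D\ge1/R$, it lowers the trivial ratio $R$ to about $\sqrt R$ on a line and $R^{2/3}$ in the plane. With immediate answers, no amount of notice improves these exponents.
- For periodic traffic, ReplayHitching is $(1+\delta)$-competitive with an answer time $H=O(\delta^{-2}\log(R/\delta))$, however long the journey. For small $\delta$, an answer time $\Omega(\delta^{-2})$ is necessary, even on a line.
- We prove a lower-tail bound for shortest paths with independent lengths in $[0,1]$ that depends only on the mean distance (Theorem 2). We are not aware of an earlier bound of this generality.

The proofs are given in the Appendix.

## 2 Problem Formulation

The UAV travels from $O$ to $A\ne O$ in Euclidean space $\mathbb R^d$. At any time it rests, rides a truck, or flies at speed $v_0$. It charges at rate $\alpha$ throughout and consumes energy at rate $\beta$ while flying. Its battery is unbounded and initially empty. A truck can be boarded only at its origin at its departure time, and left only at its destination.

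The straight-line length of each truck trip lies in $[\ell/K,\ell]$. This length divided by the trip's duration is at most $\eta v_0$, for a fixed $\eta\in(0,1)$. During a ride we regard the UAV as moving uniformly along the straight segment. The symbols $c,C$ and $O(\cdot)$ refer to positive constants that depend only on $d$ and $\eta$.

We take $\ell$ as the unit of length and $\ell\beta/(\alpha v_0)$ as the unit of time. The flying speed becomes $R=\beta/\alpha$, and the energy constraint becomes
$$\text{distance flown during }[0,t]\ \le\ t\qquad\text{for all }t\ge0. \tag{1}$$
A UAV that never hitches can arrive at time $|OA|$. No UAV arrives before $|OA|/R$.

**Table 1.** Notation, in normalized units.

| Notation | Meaning |
|---|---|
| $R$ | Power ratio $\beta/\alpha$, also the flying speed |
| $K$ | Bound on the ratio between trip lengths |
| $D$ | Time from announcement to departure ($\Delta t$ in [1]) |
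| $H$ | Time allowed for an answer ($0$ in [1]) |
| $\Pi$ | Period of the traffic |
| $M$ | $\max(R,1/D)$ |
| $\Lambda$ | $\ln(2+RH)$ |
| $\varepsilon$ | $\sqrt{\Lambda/H}+\Lambda/H$ |

**Traffic.** An instance has any finite number of *routes*. Route $i$ has origin $o_i$, destination $o_i'$ and duration $\tau_i$. The *stops* are $O$, $A$ and the endpoints of the routes. Different routes generate departures independently.

- In *steady* traffic, route $i$ is a Poisson process with an arbitrary constant rate $\lambda_i>0$.
- In *periodic* traffic, each route is either Poisson with a locally integrable $\Pi$-periodic rate, or *timetabled*. A timetabled route has one scheduled departure per period. Each takes place independently with a probability that depends on the route.

Steady traffic is periodic, and for it we may put $\Pi=0$.

**Information.** A truck departing at $t\ge0$ is announced at $t-D$, possibly before the UAV starts. It must be accepted or rejected by $t-D+H$, and an accepted truck must be taken. Formally, let $\mathcal F_t$ be generated by the departures up to time $t$ and the algorithm's private randomness. The decision on a truck departing at $t$ is $\mathcal F_{t+H}$-measurable. The trajectory up to time $t$ is $\mathcal F_{t+D}$-measurable.

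**Competitive Ratio.** Let $\xi_{\rm ALG}$ be the online arrival time, and let $\xi_{\rm OPT}$ be the earliest arrival time when all departures are known. An algorithm is $\rho$-competitive if every instance satisfies
$$\mathbb E\,\xi_{\rm ALG}\le\rho\,\mathbb E\,\xi_{\rm OPT}+c_0 .$$
Here $c_0$ may depend on $d,\eta,R,K,D,H,\Pi$, but not on the routes or on $O,A$. Let $\rho_{\rm st}$ and $\rho_{\rm per}$ be the infima of the achievable ratios for steady traffic and for periodic traffic of arbitrary period. Algorithms may be randomized and may know the law of the traffic. We put $1/0=\infty$.

**Theorem 1.** *Let $R\ge2$, $K\ge12$, $D>0$ and $0\le H\le D$. Put*
$$\Phi_{\rm st}=\min\Big\{R,\ M^{d/(d+1)},\ 1+\frac1H\Big\},\qquad \Phi_{\rm per}=\min\Big\{R,\ \frac1H+\frac1{\sqrt H}\Big\}.$$
*Then*
$$c\,\Phi_{\rm st}\le\rho_{\rm st}\le C\ln(KR)\,\Phi_{\rm st},\qquad \frac{c}{\ln R}\,\Phi_{\rm per}\le\rho_{\rm per}-1\le C\Lambda\,\Phi_{\rm per}.$$

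For example, take steady traffic on a line and allow answers until departure, so that $H=D$. There are five regimes.

**Table 2.** The order of $\rho_{\rm st}$ for $d=1$ and $H=D$, up to a factor $O(\log KR)$.

| $D$ | $\le R^{-2}$ | $[R^{-2},R^{-1}]$ | $[R^{-1},R^{-1/2}]$ | $[R^{-1/2},1]$ | $\ge1$ |
|---|---|---|---|---|---|
| Ratio | $R$ | $1/\sqrt D$ | $\sqrt R$ | $1/D$ | $1$ |

## 3 Offline Problem and Its Stability

The dynamic program of [1] computes an optimal journey once the trucks are ordered by departure time. For each truck, it stores the least distance flown by a feasible journey that boards it. In this section we show that an optimal journey can be imitated cheaply after all the trucks are resampled.

The main tool is a statement about arbitrary graphs.

**Theorem 2.** *Consider a finite directed graph with independent edge lengths in $[0,1]$. Let $W$ be the distance from a vertex $s$ to a vertex $t$ reachable from it. For every $\kappa>0$,*
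$$\mathbb E\,e^{-\kappa W}\le\exp\big(-\kappa e^{-\kappa}\,\mathbb EW\big). \tag{2}$$
*In particular, if $\mathbb EW>0$, then $\Pr(W\le\mathbb EW-x)\le\exp(-x^2/(4\,\mathbb EW))$ for all $x>0$.*

Let $p=(x,t)$ and $p'=(x',t')$ be space-time points with $|x-x'|\le R(t'-t)$. Write $W(p,p')$ for the least flying distance of a journey from $p$ to $p'$, ignoring (1). It is at most $|x-x'|$ and depends only on the departures in $[t,t')$.

A missing ride can be flown without delay at a cost of at most $1$. This brings $W(p,p')$ within the scope of Theorem 2. An unlikely cheap connection can therefore be replaced at a cost that is logarithmic in its probability.

**Lemma 1.** *In periodic traffic, fix $p,p'$ and $b\ge0$ with $\pi=\Pr(W(p,p')\le b)>0$. For $0<\kappa\le1$,*
$$\mathbb E\,(W(p,p')-b)_+\le5\kappa b+\frac{1+6\ln(1/\pi)}{\kappa}.$$

Now let $H>0$. Draw a *sample* of the traffic and compute an optimal journey for it. Let $T$ be its arrival time and $x(t)$ its position, with $x(t)=A$ after arrival. Put $n=\lceil T/H\rceil$, $x_j=x(jH)$ and $p_j=(x_j,jH)$. *Leg $j$* is the part from $p_{j-1}$ to $p_j$, and $b_j$ is the distance flown in it.

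**Lemma 2.** *In periodic traffic, if $W$ is evaluated in a realization independent of the sample, then*
$$\mathbb E\sum_{j=1}^n\big(W(p_{j-1},p_j)-b_j\big)_+\le C\varepsilon\,(\mathbb E\,\xi_{\rm OPT}+H).$$

## 4 Lower Bounds on Competitive Ratios

Our first construction repeatedly offers rides to many stations, from which onward trucks are uncertain. The clairvoyant UAV goes to a station whose truck is about to leave. The online UAV can cover only one station at a time without spending energy.

**Theorem 3.** *Under the assumptions of Theorem 1,*
$$\rho_{\rm st}\ge c\min\{R,\ M^{d/(d+1)},\ 1/H\},\qquad \rho_{\rm per}\ge c\min\{R/\ln R,\ 1/H\}.$$

For large $H$, we instead make the UAV choose between a safe option and a risky option with the same mean cost. The choice is due just before the risk is revealed.

**Theorem 4.** *Under the assumptions of Theorem 1, $\rho_{\rm per}\ge1+c/\sqrt{1+H}$.*

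For $d=1$, every truck in both constructions travels along $OA$ towards $A$.

## 5 Online Algorithms with Competitive Analysis

### 5.1 ThresholdHitching Algorithm

This algorithm is for steady traffic with known rates. It assigns a label $f(x)$ to every stop. Two kinds of action are available at a stop $x$.

**i)** *Fly* to another stop $y$. The value of this action is $|x-y|+f(y)$.

**ii)** *Hail* a nonempty set $S$ of routes with $r=\max_{i\in S}|x-o_i|\le RD$. The UAV takes the first truck of $S$ that departs at least $r/R$ after the action begins, and flies to its origin just in time. With $\lambda(S)=\sum_{i\in S}\lambda_i$, the value of this action is
$$r+\frac1{\lambda(S)}+\max_{i\in S}\big(\tau_i+f(o_i')\big).$$

Let $f$ be the largest function such that $f(A)=0$ and $f(x)$ is at most the value of every action at $x$. The UAV first rests for time $f(O)$. At each stop $x\ne A$, it then uses an action whose value equals $f(x)$.

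**Lemma 3.** *ThresholdHitching is well defined, satisfies (1), and answers each truck at its announcement. Moreover, $\mathbb E\,\xi_{\rm ALG}\le2f(O)$.*

To bound the offline optimum, put $\bar f=\min(f,f(O))$. Define the *gain* of route $i$ as $g_i=\bar f(o_i)-\bar f(o_i')-\tau_i$. Routes of large gain must be sparse, since otherwise the UAV would hail them.

**Lemma 4.** *Let $g>0$. The routes of gain at least $g$ with origins in a set of diameter at most $\min(g/2,RD)$ have total rate at most $2/g$.*

Even a clairvoyant UAV has bounded speed, so it cannot collect many such rides.

**Theorem 5.** *For steady traffic with $R\ge2$, $D>0$ and any $H\in[0,D]$, ThresholdHitching satisfies*
$$\mathbb E\,\xi_{\rm ALG}\le C\big(D^{-d/(d+1)}+R^{d/(d+1)}\ln(KR)\big)\,\mathbb E\,\xi_{\rm OPT}.$$

### 5.2 ReplayHitching Algorithm

By Theorem 3, immediate answers cannot give a ratio close to $1$ for large $R$. Our second algorithm uses an answer time $H>0$. It is given $\Pi$ and one independent sample of the traffic. From the sample it computes the points $x_j$ and distances $b_j$ of Section 3.

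The UAV visits $x_1,\dots,x_n=A$ in order, using the actual trucks. It keeps a counter $B$, initially $2H+\Pi$. An *attempt* at leg $j$ proceeds as follows.

1. Let $L$ be $B$ rounded up to a multiple of $\Pi$, or $L=B$ if $\Pi=0$. Rest at $x_{j-1}$ until time $L+(j-1)H$.
2. Find a journey from there to $(x_j,L+jH)$ with the least flying distance $W$. Call $X=(W-b_j)_+$ the *excess* of the attempt.
3. If $X$ is at most $H+\Pi$ plus the sum of the excesses of earlier attempts at leg $j$, follow this journey and proceed to leg $j+1$. Otherwise stay at $x_{j-1}$ and attempt leg $j$ again.
4. In both cases, add $X$ to $B$ before the next attempt.

All other trucks are rejected. Thus the UAV pays for extra flying by falling behind the schedule of the sample.

**Theorem 6.** *For periodic traffic with $R\ge2$ and $0<H\le D$, ReplayHitching is a feasible online algorithm, and*
$$\mathbb E\,\xi_{\rm ALG}\le(1+C\varepsilon)\,(\mathbb E\,\xi_{\rm OPT}+3H)+2\Pi .$$
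*The expectation includes the sample. The bound does not depend on $K$.*

## 6 Concluding Remarks

We have determined the price of online ride-hitching in independent steady and periodic traffic, up to logarithmic factors. In steady traffic, notice alone brings the ratio down to about $R^{d/(d+1)}$. Further progress requires time to answer, and with enough answer time a single sample gives a ratio close to $1$.

Two questions remain. The first is the exact logarithmic factors; the results of [13] suggest that some dependence on the number of length scales is real. The second is the rate at which $\rho_{\rm st}$ tends to $1$. Theorem 6 applies to steady traffic, but the nearly matching bound of Theorem 4 uses timetables.

## Appendix

## A Proof of Theorem 2

Run Dijkstra's algorithm from $s$, revealing edge lengths only when they are needed. Initially $s$ is settled. A *reveal step* reveals one new edge leaving the most recently settled vertex. When no such edge remains, a *settle step* settles the next vertex. Stop when $t$ is settled.

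At any moment, let $r$ be the distance of the most recently settled vertex. Let $S$ consist of $s$ and the heads of all revealed edges. For a fixed vertex set $S$, put
$$W_S=\min_{v\in S}\operatorname{dist}(v,t),\qquad q(S)=\mathbb E\,e^{-\kappa W_S}.$$
A shortest path from $S$ to $t$ need not use any edge whose head is in $S$. Hence, given the history, $W_S$ has its unconditional law.

We claim that
$$r+W_S\le W\le r+1+W_S. \tag{3}$$
The upper bound holds because every vertex of $S$ is within distance $r+1$ of $s$. The lower bound is clear once $t$ is settled. Before that, take a shortest path from $s$ to $t$, and let $v$ be its first vertex that is unsettled or has an unrevealed outgoing edge. Then $v\in S$ and $\operatorname{dist}(s,v)\ge r$, which proves (3).

Define
$$y=\frac{\mathbb E[e^{-\kappa(W-r)}\mid\text{history}]}{q(S)},\qquad \Psi=r+\frac{e^\kappa}{\kappa}\Big(\ln\frac1{q(S)}+1-y\Big).$$
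By (3), $e^{-\kappa}\le y\le1$. We show that $\Psi$ is a supermartingale.

**Case 1.** In a reveal step, $r$ is unchanged. The head of the edge joins $S$ whatever its length is. So $q(S)$ is multiplied by a factor $z\ge1$ that is known before the step. The numerator of $y$ is unchanged in conditional mean. The conditional mean change of $\Psi$ is therefore
$$\frac{e^\kappa}{\kappa}\big(-\ln z+y(1-1/z)\big)\le0,$$
since $y\le1$ and $0\le1-1/z\le\ln z$.

**Case 2.** In a settle step, nothing is revealed and $r$ grows by some $\delta\ge0$. Thus $y$ is multiplied by $e^{\kappa\delta}$, and $\Psi$ changes by
$$\delta-\frac{e^\kappa}{\kappa}\,y\,(e^{\kappa\delta}-1)\le\delta-e^\kappa y\delta\le0 .$$

The number of steps is bounded. Initially $\Psi=(e^\kappa/\kappa)\ln(1/\mathbb Ee^{-\kappa W})$, and at the end $\Psi=W$. This proves (2).

With $\mu=\mathbb EW$, the inequality $1-e^{-\kappa}\le\kappa$ turns (2) into
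$$\mathbb E\,e^{\kappa(\mu-W)}\le e^{\kappa^2\mu}. \tag{4}$$
Markov's inequality with $\kappa=x/(2\mu)$ gives the tail bound. ∎

## B Proof of Lemma 1

We first show that $W=W(p,p')$ satisfies (2). Fix $\delta\in(0,1)$. On each Poisson route, generate *candidates* at $1/\delta$ times the true rate and keep each with probability $\delta$. On a timetabled route, the candidates are the scheduled departures, kept with their given probability. The kept trucks have the law of the traffic.

Condition on the candidates. Form a graph on $p$, $p'$ and the departure and arrival events of the candidates that run within $[t,t']$. Join two events by a flight edge whenever the speed limit allows it, and subdivide this edge into pieces of length at most $1$. Give each candidate an edge whose length is $0$ if it is kept, and its trip length otherwise. The second option is a feasible flight. So $W$ is the distance from $p$ to $p'$, and (2) holds conditionally.

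Let $\varphi$ be a bounded function of the departures in $[t,t')$. The variance of $\mathbb E[\varphi\mid\text{candidates}]$ is the covariance of $\varphi$ on two conditionally independent thinnings. These thinnings become independent if we delete the Poisson candidates kept by both. The probability that such a candidate exists tends to $0$ with $\delta$. Hence the conditional means of $W$ and $e^{-\kappa W}$ converge in probability to their unconditional means. So (2) and (4) hold for $W$.

Put $\mu=\mathbb EW$ and $h=\ln(1/\pi)$. Since $\mathbb Ee^{-\kappa W}\ge\pi e^{-\kappa b}$, inequality (2) gives
$$\mu\le e^\kappa(b+h/\kappa)\le(1+2\kappa)b+3h/\kappa .$$
By Jensen's inequality and (4),
$$\mathbb E(W-\mu)_+=\mathbb E(\mu-W)_+\le\kappa^{-1}\ln\big(1+e^{\kappa^2\mu}\big)\le\kappa\mu+1/\kappa .$$
Therefore $\mathbb E(W-b)_+\le(\mu-b)_++\kappa\mu+1/\kappa\le5\kappa b+(1+6h)/\kappa$. ∎

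## C Proof of Lemma 2

Let $\phi_j$ be the conditional mean of $(W(p_{j-1},p_j)-b_j)_+$ given the sample, and fix $\kappa\in(0,1]$. We use the grid $d^{-1/2}\mathbb Z^d$ in space and the grid $R^{-1}\mathbb Z$ in time. Put $c_1=3\eta/(1-\eta)$.

Call a ride of the sample journey *inner* to leg $j$ if it runs within that leg. At most two other rides overlap the leg.

**Case 1.** The inner rides have total length less than $2c_1+2$. Then $|x_j-x_{j-1}|\le b_j+2c_1+4$, so $\phi_j\le C$. Call the leg *blank* and put $\pi_j=1$.

**Case 2.** Otherwise, take the shortest initial group and the shortest final group of inner rides that each have total length at least $c_1$. Each group has length less than $c_1+1$, so the two are disjoint. Let $s$ be the time at which the first group ends, and let $s'\ge s$ be the time at which the second begins.

Riding a distance $l$ takes time at least $l/(\eta R)$. Since $(1/\eta-1)c_1=3$,
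$$|x(s)-x_{j-1}|\le R(s-(j-1)H)-3,\qquad |x_j-x(s')|\le R(jH-s')-3 .$$
Choose grid points $z,z'$ within distance $1$ of $x(s),x(s')$. Choose grid times $t\in[s-2/R,s-1/R]$ and $t'\in[s'+1/R,s'+2/R]$. Put $q_j=(z,t)$ and $q_j'=(z',t')$. Then the flights
$$p_{j-1}\to q_j\to(x(s),s)\qquad\text{and}\qquad(x(s'),s')\to q_j'\to p_j$$
respect the speed limit. In particular, $[t,t')\subseteq[(j-1)H,jH)$.

Let $b_j'$ be the value of $\lceil W(q_j,q_j')\rceil$ in the sample. It is at most $3$ plus the distance flown in $[s,s']$. The distance $|z-x_{j-1}|$ is at most $c_1+3$ plus the distance flown in the leg before $s$. The analogous bound holds for $|x_j-z'|$. Hence
$$|z-x_{j-1}|+b_j'+|x_j-z'|\le b_j+2c_1+9 .$$
In every realization of the traffic, routing through $q_j$ and $q_j'$ now gives
$$(W(p_{j-1},p_j)-b_j)_+\le C+(W(q_j,q_j')-b_j')_+ .$$
Let $\pi_j$ be the probability that $W(q_j,q_j')\le b_j'$ in independent traffic, with $q_j,q_j',b_j'$ held fixed.

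In both cases we obtain, using Lemma 1 in Case 2,
$$\phi_j\le C\Big(\kappa b_j+\frac{1+\ln(1/\pi_j)}{\kappa}\Big). \tag{5}$$

It remains to bound $\sum_j\ln(1/\pi_j)$. Encode the sample journey by a word of $n$ symbols. Symbol $j$ records a grid point nearest to $x_j$, together with either "blank" or $(q_j,q_j',b_j')$. Given the earlier symbols, it has at most $N=C(2+RH)^{3d+3}$ possible values.

Fix a word $w$, and let $P(w)$ be its probability. If $w$ occurs, the sample satisfies $W(q_j,q_j')\le b_j'$ for every non-blank leg. These events concern disjoint time intervals, so they are independent. Thus $P(w)\le\prod_j\pi_j(w)$, which also shows that the $\pi_j$ are almost surely positive. Since $\sum_w(2N)^{-|w|}\le1$, Gibbs' inequality gives
$$\mathbb E\sum_j\ln\frac1{\pi_j}\le\sum_wP(w)\ln\frac1{P(w)}\le\ln(2N)\,\mathbb En\le C\Lambda\,\mathbb En .$$

Finally, $\sum_jb_j\le T$ by (1), and $n\le(T+H)/H$. Summing (5) yields
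$$\mathbb E\sum_j\phi_j\le C\Big(\kappa+\frac{\Lambda}{\kappa H}\Big)(\mathbb ET+H).$$
Take $\kappa=\min(1,\sqrt{\Lambda/H})$ and note that $\mathbb ET=\mathbb E\,\xi_{\rm OPT}$. ∎

## D Proof of Theorem 3

**The stops.** Let $e_1$ be the first unit vector and $u=1/(\eta R)$. We choose an integer $n\ge1$ below and let $m\to\infty$. For $0\le j\le m$, define the *trunk*
$$\mathcal T_j=j\Big(\frac n2+\frac14\Big)e_1+\frac12\Big(\{0,\dots,2n\}\times\{0,\dots,n\}^{d-1}\Big).$$
Let $O=0$, and let $A$ be the last point of $\mathcal T_m$ on the first axis.

For $j<m$, each $x\in\mathcal T_j$ whose first index is at least $n$ receives a cluster of *stations*. The cluster lies in the ball of radius $1/24$ about $x+e_1/8$.

- For steady traffic with $RD<1/100$, the cluster is *dense*. It is a maximal $3RD$-separated subset of the ball, so it has at least $(72RD)^{-d}$ points.
- In all other cases, the cluster is *single* and consists of the centre.

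*Level $j$* consists of $\mathcal T_j$ and its stations. Let $k$ be the number of stations in a level $j<m$.

Stations are at distance at least $1/12$ from all trunks. Different clusters are at least $1/6$ apart, and consecutive trunks are at least $1/4$ apart. The first coordinates in level $j$ lie in $j(n/2+1/4)+[0,n+1/6]$. It follows that
$$\text{levels }j\text{ and }j'\text{ are at distance at least }|j-j'|/12. \tag{6}$$

**The routes.** There are three kinds.

- *Trunk routes* join points of the same trunk at distance $1/2$, without decreasing the first coordinate. They take time $u$.
- *Feeders* lead from $x$ to each station of its cluster. They take time $H+u$.
- *Exits* lead from each such station to $x+e_1/4\in\mathcal T_{j+1}$. They take time $u$.

All lengths lie in $[1/12,1]$. Trunk routes and feeders are Poisson with a sufficiently large rate, independent of $m$. An exit ends at a point whose first index is at most $n$. From there, or from $O$, any station of that level can be reached by at most $(d+1)n$ trunk rides and one feeder. In level $m$, that many trunk rides reach $A$.

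In the steady instance, each exit is Poisson with rate $1$. In the periodic instance, $\Pi=1$ and each exit is timetabled with probability $1/2$. All exits of one level have the same scheduled times, specified below.

**The online UAV.** At each time $t$ we *designate* at most one station.

- For dense clusters, it is the station within distance $RD$ of the UAV's position at time $\max(t-D,0)$, if there is one.
- For single clusters, it is the destination of the last truck boarded strictly before $t-H$, if that is a station.

The designation is predictable for $(\mathcal F_t)$. In the first case it is a function of a continuous adapted process. In the second case it is adapted and left-continuous.

Suppose the UAV boards an exit at a station that is not designated. For dense clusters, the speed limit rules this out. For single clusters, the UAV must have flown at least $1/12$ since its previous ride or since the start. Indeed, otherwise its previous ride was the feeder to this station, and that feeder was boarded before $t-H$.

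Put $t_1=m/200$. Let $N$ count the exit trucks that depart from the designated station during $[0,t_1]$. By (1), the UAV boards at most $N+12t_1$ exits in this time. List $O$, the endpoints of the rides boarded by time $t_1$, and $A$ if it has been reached. By (1) and (6), the total variation of the level along this list is at most
$$N+24t_1. \tag{7}$$

In the steady instance, predictability gives $\mathbb EN\le t_1$.

In the periodic instance, let $N'$ count the times in $[0,t_1]$ at which the designated station has a scheduled exit. Then $\mathbb EN'=2\,\mathbb EN<\infty$. Two such times in the same period involve different levels. So (7) gives $N'\le t_1+1+N+24t_1$, and hence $\mathbb EN\le25t_1+1$.

In both instances, arrival by time $t_1$ requires $N+24t_1\ge m$, and therefore $N\ge m/2$. For $m\ge8$, Markov's inequality bounds the probability of this by $1/2$. Thus
$$\mathbb E\,\xi_{\rm ALG}\ge m/400. \tag{8}$$

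**Case 1. The offline UAV in steady traffic.** Choose $n=\lceil RM^{-d/(d+1)}\rceil$. Every cluster has at least $(M/(100R))^d$ points, so $k\ge100^{-d}M^{d/(d+1)}$.

On entering a level, fix a sequence of routes to each of its stations. Let $U$ be the latest of the arrival times at these stations when the first available truck is always taken. If the trunk and feeder rates are large enough, the mean time until $U$ is $O(n/R+H)$.

The time $U$ is independent of the exits of this level. The first exit after $U$ therefore departs after a further mean time $1/k$. The clairvoyant UAV rides to that station and takes it. It never flies, and
$$\mathbb E\,\xi_{\rm OPT}\le Cm\big(n/R+H+1/k\big)\le Cm\big(1/R+M^{-d/(d+1)}+H\big).$$
Together with (8), this gives the first bound.

**Case 2. The offline UAV in periodic traffic.** Choose $n=\lceil\log_2R\rceil$ and
$$\tau=((d+1)n+2)(u+1/R)+H.$$
Schedule the exits of level $j$ at the times congruent to $(j+1)\tau$ modulo $1$.

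The UAV rests until $w=\lceil3(m+1)/R\rceil$. It plans to leave level $j$ at time $w+(j+1)\tau$, from a station whose exit runs. If no exit runs, it flies along one. If a required trunk or feeder truck does not depart within time $1/R$, it flies along that route. The choice of $\tau$ keeps this plan on schedule.

The distance flown in level $j$ is at most $\mathbf 1_{E_j}+Cn\mathbf 1_{E_j'}$. Here $E_j$ is the event that no exit runs at the planned time, and $E_m$ is empty. The event $E_j'$ says that some trunk route or feeder of the level has a gap of length $1/R$ during $[w+jτ,w+(j+1)\tau]$.

These bounds are independent across levels. Their means are at most $2/R$, because $\Pr(E_j)\le2^{-k}\le1/R$ and the other rates are large. By Chebyshev's inequality, the total flight is at most $w$ with probability $1-o(1)$, and then the plan satisfies (1). Otherwise the clairvoyant UAV never hitches, which takes time $O(mn)$. Hence
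$$\mathbb E\,\xi_{\rm OPT}\le w+(m+1)\tau+o(m)\le Cm\Big(\frac{\ln R}{R}+H\Big)+o(m).$$
Together with (8), this gives the second bound. ∎

## E Proof of Theorem 4

Put $n=\lceil H\rceil+1$, $u=1/(\eta R)$ and $q=\lceil8/\eta\rceil+2$. Place $m$ consecutive *stages* on the first axis between $O$ and $A$. Each stage consists of zones $Z_1,Z_2,Z_3,Z_4$, in this order, of lengths $n,n,2n,qn$.

A *convoy* is a sequence of consecutive unit trips, each of duration $u$. One *copy* of a stage's timetable has three convoys, with times measured from the start of the copy.

- The *early* convoy crosses $Z_2$ during $[nu,2nu]$.
- The *risky* convoy crosses $Z_3$ during $[2nu+H,4nu+H]$.
- The *late* convoy crosses $Z_1$ and $Z_2$ during $[4nu+H,6nu+H]$.

Each risky truck runs with probability $1/2$, and the other trucks always run. Put $\tau=8nu+H+qn/R$. Since $R\ge2$, we have $\tau\le qn$. Fix $\Pi>\tau$. The copies of stage $i\in\{0,\dots,m-1\}$ start at the times $i\tau+\Pi\mathbb Z$, and departures before time $0$ are discarded.

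**The offline UAV.** Let $G\sim\mathrm{Bin}(2n,1/2)$ be the number of missing risky trucks in a copy. The stage can be crossed within time $\tau$ in two ways. Using the early and risky convoys, the UAV flies $(q+1)n+G$. Using the late convoy, it flies $\mu=(q+2)n$. The cheaper option has mean
$$\mu'=\mu-\mathbb E(n-G)_+,\qquad\text{where}\quad\tau\le\mu'\le\mu-c\sqrt n .$$

Let the UAV start at the first multiple of $\Pi$ after $m(\mu'-\tau)+m^{2/3}$ and take the cheaper option in every stage. By Kolmogorov's maximal inequality, with probability $1-o(1)$ the total flight in stages $0,\dots,i$ is at most $i\mu'+m^{2/3}$ for every $i<m$. This is at most the time at which the UAV starts stage $i$, so (1) holds. On the remaining event the UAV never hitches. Thus $\mathbb E\,\xi_{\rm OPT}\le m\mu'+o(m)$.

**The online UAV.** If it never takes an early truck of stage $i$, put $Y_i=\mu$. Otherwise put $Y_i=(q+1)n+G$, where $G$ belongs to the copy of the first early truck it takes. Whether this truck lies in a given copy is decided before that copy's risky trucks are announced. Hence $\mathbb EY_i=\mu$. Also $Y_i\le(q+3)n$.

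Project the trajectory onto the first axis. Let $I_i$ be the time interval between its first visits to the two ends of stage $i$. Call the stage *slow* if $|I_i|\ge\Pi-\tau$. There are at most $\xi_{\rm ALG}/(\Pi-\tau)$ slow stages.

If stage $i$ is not slow, all its trucks boarded during $I_i$ belong to one copy. We claim that the UAV then flies at least $Y_i$ inside the stage. It always flies across $Z_4$.

**Case 1.** It never takes an early truck. If it takes a risky truck during $I_i$, it has already flown across $Z_1$ and $Z_2$, because the late convoy of that copy has not started. Otherwise it flies across $Z_3$. Either way it flies at least $\mu$.

**Case 2.** It takes its first early truck during $I_i$. It has then flown across $Z_1$. It also flies the $G$ missing trips of that copy.

**Case 3.** It takes its first early truck after $I_i$. It then crosses $Z_4$ at least three times, and $3qn\ge Y_i$.

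This proves the claim. By (1),
$$\xi_{\rm ALG}\ge\sum_iY_i-\frac{(q+3)n}{\Pi-\tau}\,\xi_{\rm ALG}.$$
Rearrange and take expectations. Letting $m\to\infty$ and then $\Pi\to\infty$ gives $\rho_{\rm per}\ge\mu/\mu'\ge1+c/\sqrt{1+H}$. ∎

## F Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The zero function satisfies the constraints on $f$, and every solution has $f(x)\le|x-A|$. Action values are monotone in $f$, so the pointwise supremum of all solutions is a solution. It is nonnegative, and the fly actions make it $1$-Lipschitz. At each $x\ne A$, one of the finitely many actions has value exactly $f(x)$, since otherwise $f(x)$ could be increased.

Each chosen action strictly decreases the label, so the UAV reaches $A$ after a bounded number of actions. The distance flown in an action is at most the decrease of the label. The total flight is therefore at most $f(O)$, and the initial rest ensures (1).

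A hail lasts $r/R$, plus an exponential time of mean $1/\lambda(S)$, plus the duration of the ride. So the conditional mean duration of any action is at most the conditional mean decrease of the label. Summing gives $\mathbb E\,\xi_{\rm ALG}\le2f(O)$.

Whether a truck is accepted depends only on earlier departures, which were announced earlier. The flight to its origin lasts at most $r/R\le D$. It therefore begins no earlier than the announcement, and no earlier than the action. ∎

**Proof of Lemma 4.** Let $S$ be the set of these routes, and assume it is nonempty. A positive gain implies $\bar f(o_i')<f(O)$, so $\bar f(o_i')=f(o_i')$. Thus $\tau_i+f(o_i')\le f(o_i)-g$ for every $i\in S$.

Let $x$ be an origin of a route in $S$ with the largest label. Hailing $S$ is allowed at $x$, so
$$f(x)\le g/2+1/\lambda(S)+f(x)-g .$$
Hence $\lambda(S)\le2/g$. ∎

## G Proof of Theorem 5

Write $F=f(O)>0$ and $T=\xi_{\rm OPT}$. The function $\bar f$ is $1$-Lipschitz with values in $[0,F]$, so every gain is at most $G=\min(F,1)$.

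An optimal journey flies a distance of at most $T$ and rides for a time of at most $T$. Telescoping $\bar f$ along it gives
$$F\le2T+\sum_{\text{rides}}g_i. \tag{9}$$

Let $J=\lceil\log_2(KR)\rceil$ and $\gamma_j=2^{-j}G$. A gain of at most $\gamma_J\le1/(KR)$ is at most the duration of its ride. Such rides contribute at most $T$ to (9). For $1\le j\le J$, let class $j$ consist of the routes with gain in $(\gamma_j,2\gamma_j]$. Let $n_j$ be the number of class-$j$ rides in the optimal journey.

Fix $j$. For a large constant $C_1$, put
$$s=\min(\gamma_j/2,RD),\qquad Q_j=C_1(R\gamma_j/s)^{d/(d+1)},\qquad\theta=Q_j/\gamma_j .$$
A *chain* is a sequence of $n\ge1$ class-$j$ trucks with departure times $t_1<\dots<t_n$ and origins $y_1,\dots,y_n$ such that $|y_l-y_{l-1}|\le R(t_l-t_{l-1})$. Here $y_0=O$ and $t_0=0$. Put
$$Z_j=\sum_{\text{chains}}e^{\,n-\theta t_n}.$$
If $n_j\ge1$, the class-$j$ rides of the optimal journey form a chain. Since $e^x\ge x$, in all cases
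$$n_j\le\theta T+Z_j. \tag{10}$$

A ball of radius $Rt$ can be covered by $C(1+Rt/s)^d$ sets of diameter $s$. By Lemma 4, the class-$j$ routes starting in it have total rate at most $C\gamma_j^{-1}(1+Rt/s)^d$.

For a Poisson process, the expected sum over $n$-tuples of distinct points is the integral against the $n$-fold product of its intensity (the multivariate Mecke equation [14]). Integrating one truck at a time gives $\mathbb EZ_j\le\sum_{n\ge1}(eI)^n$, where
$$I=\int_0^\infty\frac{C}{\gamma_j}\Big(1+\frac{Rt}s\Big)^de^{-\theta t}\,dt\le C'\Big(\frac1{Q_j}+\frac{(R\gamma_j/s)^d}{Q_j^{d+1}}\Big).$$
Since $R\gamma_j/s\ge1$, a large enough $C_1$ gives $eI\le1/5$. Thus $\mathbb EZ_j\le1/4$.

Combining (9) and (10),
$$F\le\Big(3+2\sum_jQ_j\Big)T+2\sum_j\gamma_jZ_j .$$
The last term has mean at most $G/2\le F/2$. Hence $F\le(6+4\sum_jQ_j)\,\mathbb ET$.

Finally, $R\gamma_j/s=\max(2R,\gamma_j/D)$ and $\gamma_j\le2^{-j}$. Therefore
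$$\sum_jQ_j\le C\big(JR^{d/(d+1)}+D^{-d/(d+1)}\big).$$
Lemma 3 completes the proof. ∎

## H Proof of Theorem 6

**Information.** An attempt at leg $j$ uses the departures in its *window* $[L+(j-1)H,L+jH)$. All of them are announced before the first answer in the window is due. Since $H\le D$, this is no later than the start of the window.

The value $L$ never decreases. After a failed attempt, $B$ grows by more than $H+\Pi$, so $L$ grows by more than $H$. Successive windows are therefore disjoint and ordered. Each is determined by the sample and the earlier windows.

**Energy.** At the start of an attempt at leg $j$, the UAV has charged for time at least $B+(j-1)H$. It has flown at most $\sum_{i<j}b_i$ plus the excesses of the successful attempts. The sample journey satisfies (1), so $\sum_{i\le j}b_i\le jH$. The stored energy therefore allows a flight of at least
$$b_j+H+\Pi+(\text{sum of the excesses of all failed attempts}).$$
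This covers every journey accepted in Step 3.

**Arrival time.** Let $\Sigma$ be the sum of the excesses of all attempts. In the last attempt, $L\le2H+2\Pi+\Sigma$. Since $nH\le T+H$,
$$\xi_{\rm ALG}\le T+3H+2\Pi+\Sigma. \tag{11}$$

Condition on the sample and on all earlier attempts. The next window contains fresh traffic, and a shift by $L$ preserves the law of the traffic. So the excesses of the attempts at leg $j$ form an initial segment of an i.i.d. sequence. Its mean is the quantity $\phi_j$ of Appendix C.

A failed attempt has a larger excess than every earlier attempt at the same leg. Attempt $l+1$ is thus made only if the first $l$ excesses are strictly increasing, which has probability at most $1/l!$. Whether it is made is independent of its own excess. Hence the expected total excess of leg $j$ is at most $\phi_j\sum_{l\ge0}1/l!=e\,\phi_j$.

By Lemma 2, $\mathbb E\Sigma\le C\varepsilon(\mathbb E\,\xi_{\rm OPT}+H)$. Taking expectations in (11) proves the theorem. ∎

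## I Proof of Theorem 1

Never hitching is $R$-competitive. Both optimal ratios are at least $1$.

**Steady traffic.** Theorem 5 gives $\rho_{\rm st}\le C\ln(KR)\,M^{d/(d+1)}$. For $H>0$, Theorem 6 and $\Lambda\le\ln R+H$ give
$$\rho_{\rm st}\le C(1+\Lambda/H)\le C\ln R\,(1+1/H).$$
These bounds and $\rho_{\rm st}\le R$ prove the upper bound. Theorem 3 and $\rho_{\rm st}\ge1$ prove the lower bound.

**Periodic traffic.** Never hitching and Theorem 6 give $\rho_{\rm per}-1\le\min(R,C\varepsilon)\le C\Lambda\Phi_{\rm per}$.

For $H\ge1$, the lower bound follows from Theorem 4. For $H<1$, Theorem 4 gives $\rho_{\rm per}\ge1+c$, and hence $\rho_{\rm per}-1\ge c'\rho_{\rm per}$. Theorem 3 then yields $\rho_{\rm per}-1\ge c\,\Phi_{\rm per}/\ln R$. ∎
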